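# Non-Uniform Geometric Graphs Have at Most Two Latent Geometries of Constant Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-uniform geometric graph, nodes are drawn from a latent space with a varying density, and two nodes are linked when their distance is at most the larger of their neighborhood radii. A varying radius can imitate a change of metric, so it is unclear whether such a graph can even tell Euclidean space from hyperbolic space. We show that sometimes it cannot: an explicit duality pairs models of different curvature and density that generate exactly the same random graphs. We then prove that, in dimension at least two, this duality is the only ambiguity. The result covers Lipschitz radii on geodesic disks and analytic radii on general domains, and the radii need not tend to zero. Outside an $(n+2)$-parameter family of neighborhood rules in dimension $n$, the graph determines the latent space up to scale, together with the sampling density. Finally, we extend the result to graphs with hubs and show that curvature, distances and density can be estimated consistently from one graph.

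## 1 Introduction

A common way to explain a network is to place its nodes in a hidden space and to link those that are close. The idea goes back to Gilbert [9], and it has been developed in Euclidean, spherical and hyperbolic spaces [21, 16]. The choice of space is usually read as a statement about the network. For instance, negative curvature is taken as a sign of hierarchy.

Paolino, Bojchevski, Günnemann, Kutyniok and Levie [20] introduced the *non-uniform geometric graph* (NuG). Its nodes are sampled with a density $\rho$, and $x,y$ are linked when
$$d(x,y)\le \max(\alpha(x),\alpha(y)).$$
They show that graph shift operators should be corrected by $\rho$, and they learn $\rho$ by self-supervision. They also point out that the density is hard to separate from the radius $\alpha$. Both the density and the corrected operators are defined relative to a latent metric, and a variable radius acts much like a local rescaling of that metric. This raises a more basic question: *how many latent geometries can one NuG have?*

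Existing recovery results use information that a NuG does not offer. Hashimoto, Sun and Jaakkola [11] recover a Euclidean metric and a density under a variable, vanishing radius, but they observe edge directions. Dani et al. [6] and Dubin, Gorski and Michelen [7] recover the geometry from undirected graphs with a constant radius. Huang, Jiradilok and Mossel [13] assume that the edge probability is one function of the distance. Curvature is identified in [17, 18] from edge probabilities that vary strictly with the distance, and Pal [19] identifies metric and density from a Laplacian with a known, strictly decreasing kernel. In a NuG every edge probability is $0$ or $1$, and the graph does not say which endpoint is responsible for an edge.

In the opposite direction, hyperbolic random graphs can be rewritten as weighted models on a circle [16, 3]. That correspondence trades one coordinate for a random weight. The duality below keeps the dimension and stays within the NuG model.

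The question is also related to classical rigidity theorems. These concern maps that preserve one distance [1], maps that preserve all spheres [4, 12], and maps that take lines to circles [15]. Here only part of one sphere about each point is visible, its radius is unknown, and the roles of center and boundary point may be exchanged.

### 1.1 Our Contribution

We exhibit a duality between NuG models (Prop. 1). For example, the Euclidean unit disk with radius $\alpha(x)=\frac1{10}\sqrt{4-|x|^2}$ generates exactly the same graphs as a NuG on a hyperbolic disk.

Our main result (Theorem 1) states that there is no other ambiguity. The competing model may have any dimension, constant curvature and domain, and no smoothness of the density is assumed. To our knowledge, this is the first exact classification of equivalent undirected geometric graph models with unknown variable radius. Its main ingredient is a local rigidity theorem for Lipschitz families of spheres (Prop. 4).

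We then apply the classification to graphs with hubs (Prop. 2) and to estimation from a single graph (Prop. 3).

## 2 Non-Uniform Geometric Models and Their Duals

In this section we define the models, construct the duality and state the classification. The proofs are collected in Appendices A and B.

### 2.1 Latent Spaces of Constant Curvature

The classical light-cone model [10] treats the three geometries at once. Let $\mathbb L=\mathbb R^{n+2}$ carry a form $\langle\cdot,\cdot\rangle$ of signature $(n+1,1)$, and let $\mathcal C$ be the forward light cone. A non-empty section
$$\mathbb M_e=\{x\in\mathcal C:\langle x,e\rangle=1\}$$
is the $n$-dimensional sphere, Euclidean space or hyperbolic space of curvature $\kappa=-\langle e,e\rangle$. Its geodesic distance satisfies
$$-\langle x,y\rangle=\psi_\kappa(d(x,y)),\qquad \psi_\kappa(r)=\frac{1-\cos(\sqrt\kappa\, r)}{\kappa}.$$
Thus $\psi_0(r)=r^2/2$ and $\psi_{-1}(r)=\cosh r-1$.

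A function $\ell(x)=\langle x,p\rangle$ is called *linear*. On Euclidean space these are the functions $A|x|^2+B\cdot x+C$, and $-\langle p,p\rangle=4AC-|B|^2$. A *similarity* is a map that multiplies all distances by one constant.

### 2.2 Models and Isomorphisms

**Definition 1.** A *model* $\mathcal M=(\mathcal S,\rho,\alpha)$ consists of:

- a bounded connected open set $\mathcal S\subseteq\mathbb M_e$ that equals the interior of its closure;
- a probability measure $\nu$ on $\mathcal S$ whose density $\rho$, relative to normalized volume, is bounded away from zero and infinity;
- a radius $\alpha:\overline{\mathcal S}\to(0,\infty)$ with Lipschitz constant less than $1$.

We write $x\sim y$ if $d(x,y)\le\max(\alpha(x),\alpha(y))$, and we put $\mathcal N(x)=\{y\in\mathcal S:y\sim x\}$ and $\bar\alpha=\max\alpha$. The random graph of the model is the relation $\sim$ on $N$ independent samples from $\nu$.

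Mass can be moved freely between points with the same neighborhood, so such points must be excluded.

**Definition 2.** A model is *reduced* if the neighborhoods of any two distinct points of $\overline{\mathcal S}$ differ on a set of positive measure. It is a *disk model* if $\mathcal S$ is a convex geodesic ball of radius $R$, or a whole sphere with $R=\pi/\sqrt\kappa$, and if $\bar\alpha<R/3$ and $|\kappa|\bar\alpha^2\le1$.

**Lemma 1.** *Every disk model is reduced.*

Two models are *equivalent* if their random graphs have the same law for every $N$. An *isomorphism* is a homeomorphism $f:\overline{\mathcal S}\to\overline{\mathcal S'}$ that maps $\mathcal S$ onto $\mathcal S'$, pushes $\nu$ to $\nu'$, and satisfies $x\sim y\iff f(x)\sim f(y)$ on $\mathcal S$.

**Lemma 2.** *Two reduced models are equivalent if and only if they are isomorphic.*

### 2.3 The Dual Model

**Definition 3.** A model is *exceptional* if there is a non-constant linear function $\ell=\langle\cdot,p\rangle$, positive on $\overline{\mathcal S}$, such that on $\mathcal S$
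$$x\sim y\iff-\langle x,y\rangle\le\max(\ell(x),\ell(y)).\tag{1}$$
Its *dual* lives in $\mathbb M_p$. It is obtained by transporting $\mathcal S$ and $\nu$ with the *duality* $x\mapsto x^*=x/\ell(x)$.

In other words, the neighborhoods of an exceptional model are those of the radius defined by $\psi_\kappa(\alpha)=\ell$.

**Proposition 1.** *Give the dual the radius $\alpha^*$ defined by $\psi_{\kappa^*}(\alpha^*(x^*))=1/\ell(x)$, capped at the diameter of $\mathbb M_p$. Then it generates the same random graphs as $\mathcal M$. Its curvature is $\kappa^*=-\langle p,p\rangle$, and its density at $x^*$ is proportional to $\rho(x)\ell(x)^n$.*

Indeed, dividing (1) by $\ell(x)\ell(y)$ gives
$$-\langle x^*,y^*\rangle\le\max\big(1/\ell(y),\,1/\ell(x)\big),$$
and the duality divides lengths by $\ell$. Of any two nodes, the one with the larger radius has the smaller radius in the dual. The duality therefore exists only because edge directions are hidden. The dual radius need not have Lipschitz constant less than $1$, although it does in the examples below.

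### 2.4 Classification of Equivalent Models

**Theorem 1.** *Let $n\ge2$, and let $\mathcal M$ be a disk model, or a reduced model whose radius is real-analytic on $\mathcal S$. Let $\mathcal M'$ be any reduced model, and let $f$ be an isomorphism from $\mathcal M$ to $\mathcal M'$. Then one of the following holds.*

1. *The map $f$ is a similarity. In particular, $\rho'\circ f=\rho$ almost everywhere.*
2. *The model $\mathcal M$ is exceptional, and $f$ is its duality followed by a similarity.*

*The function $\ell$ of an exceptional model is unique. Hence the graphs of $\mathcal M$ admit at most two latent geometries up to scale, and only one unless $\mathcal M$ is exceptional.*

The proof studies the pairs that lie exactly at the connection threshold. Near most such pairs, each model describes adjacency by the sign of a simple function of $(x,y)$. We show that the quotient of the two functions is a product $\lambda(x)\mu(y)$. A topological argument then shows that $f$ is analytic on a connected dense set. This allows us to continue the product formula to the diagonal $x=y$, where it forces $f$ to be a Möbius map.

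## 3 Examples and Applications

### 3.1 Indistinguishable Models

Consider the Euclidean unit disk with any density. In the table, $r$ is the distance from the center of the dual disk, and $c=(2,0)$. All six models are disk models.

| Euclidean radius | Dual space | Dual radius |
|---|---|---|
| $\frac1{10}\sqrt{4-\lvert x\rvert^2}$ | disk of radius $\log 3$, curvature $-1$ | $\sinh\frac{\alpha^*}2=\frac1{10}\cosh\frac r2$ |
| $\frac1{10}\sqrt{4+\lvert x\rvert^2}$ | cap of radius $2\arctan\frac12$, curvature $1$ | $\sin\frac{\alpha^*}2=\frac1{10}\cos\frac r2$ |
| $\frac1{10}\lvert x-c\rvert$ | the same unit disk | the same radius |

In the last row, the duality is, up to a similarity, the inversion $x\mapsto c+3(x-c)/|x-c|^2$. It turns the uniform density into $9/|x-c|^4$, which varies by a factor of $81$. No method based on the graph alone can tell these two densities apart, even when the space and the radius are both known.

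A constant radius is never exceptional. Consider the threshold hyperbolic graph of [16] on a disk of fixed radius $R$, with $\alpha\le R$. It is reduced, since the circle of radius $\alpha$ about any point other than the center crosses the disk. It is therefore equivalent to no reduced Euclidean or spherical model, whatever variable radius that model uses.

Theorem 1 makes no claim about the radius itself, which is not identifiable. Slightly lowering a constant radius $\alpha_0$ inside a set of diameter $\alpha_0/2$ changes no edge. The assumption $n\ge2$ is also necessary. On a circle of length $1$ with $\alpha=1/m$, the map $x\mapsto x+\varepsilon\sin(2\pi mx)$ preserves adjacency for small $\varepsilon$ and changes the density.

### 3.2 Geometric Graphs with Hubs

In the synthetic data of [20], the radius jumps to a large value on a few small regions. We model this as follows. With probability greater than $1/2$, a node is *ordinary* and is drawn from a reduced model $\mathcal M$. Otherwise it is a *hub*. Its radius $r$ is then drawn from a finite set, and its position is drawn from a compactly supported density that may depend on $r$. For every $(x,r)$ in the support of the hub law, we assume
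$$r\ge\bar\alpha,\qquad \operatorname{diam}(\mathcal S\cap B(x,r))>2\bar\alpha,\qquad \mathcal S\not\subseteq\overline B(x,r).$$

**Proposition 2.** *Suppose that two models with hubs are equivalent, and that the ordinary part of one satisfies the hypotheses of Theorem 1 and is not exceptional. Then a single similarity matches their ordinary sampling measures and their joint laws of hub position and hub radius.*

### 3.3 Learning the Geometry from One Graph

Fix $n\ge2$ and $M\ge4$. Let $\mathfrak M$ be the class of disk models with $R=1$ and $|\kappa|\le1$ in which:

- $\alpha$ takes values in $[1/M,1/4]$ and is $(1-1/M)$-Lipschitz;
- $\rho$ takes values in $[1/M,M]$ and is $M$-Lipschitz.

A *fit* of a graph with $N$ nodes is a model $\widehat{\mathcal M}\in\mathfrak M$ together with points $\hat x_1,\dots,\hat x_N$. The points must reproduce the graph exactly, and their empirical measure must be within Wasserstein distance $1/\log N$ of $\hat\nu$.

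**Proposition 3.** *Let $x_1,x_2,\dots$ be sampled from a non-exceptional model in $\mathfrak M$. Almost surely, fits exist for all large $N$, and every sequence of fits satisfies*
$$\hat\kappa\to\kappa,\qquad\max_{i,j}|\hat d(\hat x_i,\hat x_j)-d(x_i,x_j)|\to0,\qquad\max_i|\hat\rho(\hat x_i)-\rho(x_i)|\to0 .$$

The values $\rho(x_i)$ are the input required by the corrected graph shift operators of [20].

## Conclusions

A variable radius can hide the curvature and the density of a geometric graph, but for the models considered here it can do so in only one way. Several questions remain. For radii that are merely Lipschitz, we have proved the classification only for disk models. Prop. 3 gives neither a rate nor an efficient algorithm, and recovery must become arbitrarily hard near the exceptional family. It would also be interesting to know whether latent spaces of variable curvature admit further dualities.

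## A Local Rigidity of Families of Spheres

This appendix takes place in $\mathbb R^n$, $n\ge2$. A *cap* is a non-empty, connected, relatively open piece of a sphere.

**Proposition 4.** *Let $a,b$ be positive functions with Lipschitz constants less than $1$, and let $|x_0-y_0|=a(x_0)$. Let $F,G$ be bi-Lipschitz maps into $\mathbb R^n$, defined near $x_0$ and $y_0$ respectively. Put*
$$\Phi(x,y)=\tfrac12\big(|x-y|^2-a(x)^2\big),\qquad \Phi'(x,y)=\tfrac12\big(|F(x)-G(y)|^2-b^2\big),$$
*where $b$ is evaluated either at $F(x)$ (the direct case) or at $G(y)$ (the reversed case). If $\Phi$ and $\Phi'$ have the same sign near $(x_0,y_0)$, then near this pair*
$$\Phi'(x,y)=\lambda(x)\mu(y)\Phi(x,y)\tag{2}$$
*with positive continuous $\lambda,\mu$.*

*Proof.* We work on small neighborhoods $U\ni x_0$ and $V\ni y_0$. On $\{\Phi=0\}$ we write $y=x+a(x)u$ with $|u|=1$. By the contraction principle, exactly one sphere of the family passes through each nearby $y$ with each nearby normal $u$. Spheres with different normals cross transversally, which gives the following linking property.

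**(L)** There is a ball $V_*\ni y_0$, any two points of which lie on two intersecting caps of the family in $V$.

A sphere surrounding the origin has the form $\{\omega=1\}$, where $\omega=l+\sqrt q$, with $l$ a linear form and $q$ a positive definite quadratic form. Suppose that an identity holds for $\xi$ in a cap of this sphere. We can make it homogeneous by inserting $\omega(\xi)$, continue it analytically to $\mathbb R^n\setminus\{0\}$, and compare $\xi$ with $-\xi$. This separates the radical terms from the polynomial ones. We call this arguing *by parity*.

Steps 1–3 treat smooth data, and Steps 4–5 remove this assumption.

**Step 1: comparing second fundamental forms.** Put $h=(|x|^2-a^2)/2$ and $H=D^2h$, so that $\Phi=h(x)-x\cdot y+|y|^2/2$. On $\{\Phi=0\}$, with $x$ fixed, the vector
$$\xi=\nabla_x\Phi=-a(u+\nabla a)$$
ranges over a cap of a sphere $\{\omega=1\}$ surrounding the origin.

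Write $\Phi'=Y(y)\cdot\mathbf z(x)$, where $\mathbf z=(1,F,h'\circ F)$ and the last entry of $Y$ is $1$. Here $h'=(|\cdot|^2-b^2)/2$ in the direct case and $h'=|\cdot|^2/2$ in the reversed case. Let $K=DF^{-1}D^2F$, and let $H'$ be the pullback of $D^2h'$ by $F$. Then
$$D^2\mathbf z(v,v)=\partial_{K(v,v)}\mathbf z+H'(v,v)\,(0,0,1).$$
The quotient $\Lambda=\Phi'/\Phi$ is smooth and positive. Differentiating $\Phi'=\Lambda\Phi$ on $\{\Phi=0\}$ gives $Y\cdot\partial_i\mathbf z=\Lambda\xi_i$ and
$$H(v,v)=\xi\cdot K(v,v)+H'(v,v)/\Lambda\qquad(v\perp\xi).\tag{3}$$
We claim that, wherever $H\neq0$, there are $k(x)\ne0$ and $w(x)$ such that
$$H=kH',\qquad 1/\Lambda=k+w\cdot\xi\quad\text{on }\{\Phi=0\}.\tag{4}$$

In the direct case, $DF^{-\top}\Lambda\xi$ also lies on a sphere surrounding the origin. Hence $1/\Lambda=l'(\xi)+\sqrt{q'(\xi)}$. By parity, (3) gives
$$\sqrt q\,H=\sqrt{q'}\,H'\quad\text{on }\xi^\perp.\tag{5}$$
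Thus $q'/q$ is the square of a rational function. Since $q$ and $q'$ are irreducible over $\mathbb R$, we get $q'=k^2q$ with $k>0$. Now (4) follows from $\sqrt q=1-l$.

In the reversed case $H'$ is positive definite, and $\omega H-\xi\cdot K$ is proportional to $H'$ on $\xi^\perp$. Let $n\ge3$. By parity, $H$ is proportional to $H'$ on every hyperplane, so $H=kH'$. The ratio $\xi\cdot K(v,v)/H'(v,v)$ is then independent of $v\perp\xi$. It is linear in $\xi$, because any two vectors have a common perpendicular. This proves (4).

Now let $n=2$ in the reversed case, and use $F(x)$ as the coordinate. For fixed $y$, the curve $\{\Phi=0\}$ is a circle of radius $b$. Let $v=(\cos\theta,\sin\theta)$ be its counterclockwise tangent, and let $\hat\xi=\Lambda\xi/b$ be its unit normal. Equation (3) becomes
$$1/b=P+S,\qquad P=l(\hat\xi)H(v,v)-\hat\xi\cdot K(v,v),\qquad S=\sqrt{q(\hat\xi)}\,H(v,v).$$
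Curvature is constant along a circle. With $X=\cos\theta\,\partial_1+\sin\theta\,\partial_2$, this says $(X+(P+S)\partial_\theta)(P+S)=0$, and the identity extends analytically to all $\theta$. Under $\theta\mapsto\theta+\pi$, the function $P$ is odd and $S$ is even. Therefore
$$2XP+(P^2+S^2)_\theta=0,\qquad X(S^2)+2P_\theta S^2+P\,(S^2)_\theta=0 .$$

Both $P$ and $S^2\not\equiv0$ are trigonometric polynomials in $\theta$. Work on the dense open set of $x$ where their degrees are locally constant, and let $m=\deg S^2$. If $P$ had degree $3$, the coefficient of frequency $m+3$ in the second equation would be $i(m+6)$ times the product of the two leading coefficients, which is not zero. Hence $\deg P\le1$, and the first equation gives $m\le2$. So $H(v,v)$ is a constant $k$ and $P$ is linear in $\hat\xi$. These conclusions extend by continuity, and $1/\Lambda=P(\xi)+k\sqrt{q(\xi)}$ proves (4).

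**Step 2: integration where $H\ne0$.** This is a moving-frame argument of the kind used for projective deformations of surfaces [5]. The functions $k,w$ are smooth, since finitely many values of $\Lambda$ determine them. By (3) and (4), the vector $K(v,v)+H'(v,v)w$ is parallel to $v$. It therefore equals $2\gamma(v)v$ for a linear form $\gamma$. With $\mathbf m=((0,0,1)-\partial_w\mathbf z)/k$, we obtain
$$\partial_{ij}\mathbf z=\gamma_i\partial_j\mathbf z+\gamma_j\partial_i\mathbf z+H_{ij}\mathbf m,\qquad Y\cdot\mathbf m=\Lambda\ \text{ on }\{\Phi=0\}.$$
The vectors $\mathbf z,\partial_1\mathbf z,\dots,\partial_n\mathbf z,\mathbf m$ form a basis.

Differentiate $Y\cdot\partial_i\mathbf z=\Lambda\xi_i$ along $v\perp\xi$, keeping $y$ fixed. This gives $\partial_v\Lambda=\gamma(v)\Lambda$, so $Y$ annihilates $\partial_v\mathbf m-\gamma(v)\mathbf m$. This vector has first entry zero, so it has the form $\beta(v)\mathbf m+\partial_{Ev}\mathbf z$. Then $\beta(v)+\xi\cdot Ev=0$ for $v\perp\xi$. By parity, $\beta=0$ and $E$ is a scalar $c$. Thus
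$$\partial_j\mathbf m=\gamma_j\mathbf m+c\,\partial_j\mathbf z .$$

Equality of mixed derivatives gives $d\gamma=0$ and $dc=c\gamma$. So $\gamma=d\log\lambda$ and $c=c_0\lambda$ locally, and $\mathbf m/\lambda=c_0\mathbf z+\mathbf m_0$ with $c_0,\mathbf m_0$ constant. Consequently
$$\partial_{ij}(\mathbf z/\lambda-h\,\mathbf m_0)=g_{ij}\mathbf z$$
for some functions $g_{ij}$. Differentiating once more, and using the independence of $\mathbf z,\partial_j\mathbf z,\partial_{j'}\mathbf z$ for $j'\ne j$, gives $g_{ij}=0$. Hence
$$\mathbf z/\lambda-h\,\mathbf m_0\ \text{ is affine in }x.\tag{6}$$

Put $\mu=Y\cdot\mathbf m_0$, which equals $\Lambda/\lambda$ on $\{\Phi=0\}$. The function $\Phi'/\lambda-\mu\Phi$ is affine in $x$, and it vanishes together with its gradient on $\{\Phi=0\}$. It is therefore zero, which proves (2).

**Step 3: the flat case.** Suppose $H\equiv0$. In the direct case, (5) gives $H'\equiv0$. In the reversed case, assume in addition that $H^\vee=D^2(|\cdot|^2-b^2)$ vanishes identically.

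In both cases the functions $\Phi'(\cdot,y)$ lie in a space of dimension $n+1$, and a basis of this space defines a map $U\to\mathbb{RP}^n$. The map is a local diffeomorphism, because the vectors $\xi$ span $\mathbb R^n$. It sends the hyperplanes $\{\Phi(\cdot,y)=0\}$ to hyperplanes, and at each point their normal directions fill an open set. As in (3), it follows that its second derivative along any line is parallel to its first derivative. So it maps lines to lines and is projective. Thus $\Phi'/\lambda(x)$ is affine in $x$ for a suitable $\lambda$. It has the same zeros as $\Phi$, and (2) follows.

**Step 4: the reversed case.** We first show that the data are automatically smooth. Let $x$ be a point where $a$ and $F$ are differentiable. The $x$-gradients of $\Phi$ and $\Phi'$ are parallel on $\{\Phi=0\}$. So $(J,j)=(DF^{-\top},DF^{-\top}\nabla a)$ solves the linear system
$$\big(F(x)-G(x+a(x)u)\big)\wedge(Ju+j)=0\quad\text{for all }u\text{ in a cap}.$$
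By taking limits, at every $x$ there is a solution with $J$ invertible and $|J^{-1}j|<1$.

This solution is unique up to a factor. Indeed, with $\zeta=u+J^{-1}j$, another solution gives an identity $\zeta\wedge(E\zeta+w)=0$. Parity forces $w=0$ and $E$ scalar. Locally, finitely many directions $u_i$ already give a system of corank one. Hence $\nabla a$, and $DF$ up to a scalar, are smooth functions of $F(x)$ and the points $G(x+a(x)u_i)$.

Suppose the data are of class $C^{m,1}$. Then $\nabla a\in C^{m,1}$ and $DF=\tau A$, with $A\in C^{m,1}$ invertible and $\tau$ bounded. The rows of $DF$ are curl-free and $n\ge2$, so $\nabla\tau=\tau\vartheta$ in distributions, with $\vartheta\in W^{m,\infty}$. Hence $a,F\in C^{m+1,1}$. The reversed case is symmetric under $(x,y,a)\leftrightarrow(G(y),F(x),b)$, so the same holds for $b$ and $G$. By induction, all data are smooth.

By (6), over a component of $\{H\ne0\}$ the graph of $h$ lies in a projective image of the paraboloid $\{(1,F,|F|^2/2)\}$. The second fundamental form of such a quadric never vanishes. So the component is closed in $U$, and $H$ vanishes either nowhere or everywhere. By symmetry, the same holds for $H^\vee$. Step 2, its mirror image, or Step 3 now applies at $(x_0,y_0)$.

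**Step 5: the direct case.** Write $G(y)=F(x)+bu'$ on $\{\Phi=0\}$. At almost every $x$, the vector $u'+\nabla b$ is a positive multiple of $\eta=DF^{-\top}(u+\nabla a)$, which is affine in $y$. So, on the cap about $x$,
$$G(y)=\mathrm{const}+b\,\eta(y)/\tau(y),\qquad\tau=l_1+\sqrt{q_1}>0,\tag{7}$$
where $l_1,q_1$ are polynomials of degrees at most $1$ and $2$, and $q_1>0$ on the sphere. By compactness of the parameters, such a formula holds for every $x$. In particular, $G$ is analytic along every cap of the family. This gives an identity principle:

**(I)** A polynomial in $(y,G(y))$ that vanishes on a non-empty open subset of $V_*$ vanishes on $V_*$.

Indeed, if a cap meets the interior of the zero set, so do all nearby caps. The whole cap then lies in that interior, and (L) applies.

We also use an elementary fact. If the graph of a Lipschitz function lies in the zero set of a non-zero analytic function, then the Lipschitz function is analytic on a dense open set. To see this, over any open set take a derivative of lowest order that does not vanish identically on the graph, and apply the implicit function theorem to the preceding derivative.

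Next we show that $G$ is analytic on a dense open set, using degree reduction as in [8]. Let $P$ be a polynomial of degree at most $m$ in $n+1$ variables. By (7), on each cap
$$\tau^mP(y,G_i(y))=P_0+P_1\sqrt{q_1},\qquad\deg P_0,\deg P_1\le2m .$$
Vanishing on one cap imposes $O(m^{n-1})$ linear conditions on $P$. So some non-zero $P$ vanishes on any $\lfloor cm^2\rfloor$ prescribed caps, with $c=c(n)>0$. Near any given pair, choose caps with centers $x+su$, $|s|\le s_0$. They are disjoint. The great-circle arcs on other spheres of the family that cross all of them cover an open set.

On such an arc, $P_0+P_1\sqrt{q_1}$ either vanishes identically or has $O(m)$ zeros. This follows by considering the trigonometric polynomial $P_0^2-q_1P_1^2$, or $P_0$ if that polynomial is zero. For large $m$, therefore, $P(y,G_i(y))=0$ on an open set, and the elementary fact applies.

Suppose that $G$ is a Möbius map on some ball in $V_*$. By (I), the vector $(1,G,|G|^2)$ is then $\mu(y)$ times a linear image of $(1,y,|y|^2)$ throughout $V_*$. So $\Phi'(x,\cdot)/\mu$ is the equation of a sphere. It has the same zeros as $\Phi(x,\cdot)$, and (2) follows.

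Suppose instead that $G$ is nowhere Möbius on $V_*$. An injective map of a domain that takes all small spheres to spheres is Möbius [4, 12]. Hence, on a ball where $G$ is analytic, the determinant
$$\det\big(1,\;G(c+ru_j),\;|G(c+ru_j)|^2\big)_{j=1}^{n+2}$$
is a non-zero analytic function on the connected manifold of admissible $(c,r,u_1,\dots,u_{n+2})$. It vanishes when $r=a(c)$. So $a$ is analytic on a dense open set. So are $F$ and $b\circ F$, which are the center and radius of the image sphere.

By Steps 1–3 and (I), there are open sets $U_i$ with dense union such that (2) holds on $U_i\times V_*$, with a factor $\mu_i$. The functions $\Phi(x,\cdot)$, $x\in U_i$, span a subspace $E_i$ of $\operatorname{span}(1,y,|y|^2)$ of dimension at least $n+1$. Thus $\dim(E_i\cap E_j)\ge2$, and some $\sigma\in E_i\cap E_j$ changes sign in $V_*$. In the coordinate $G(y)$, both $\mu_i\sigma$ and $\mu_j\sigma$ are equations of the same sphere or hyperplane. So $\mu_i/\mu_j$ is constant. We may therefore take all $\mu_i$ equal, and (2) extends to every $x$ by continuity. ∎

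## B Proofs

Extend $\alpha$ to $\mathbb M_e$ with the same bounds and Lipschitz constant $L<1$, and put
$$\Delta(x,y)=d(x,y)-\max(\alpha(x),\alpha(y)).$$
Along minimizing rays from $x$, the function $\Delta(x,\cdot)$ increases with slope at least $1-L$. In particular, its zero set is null.

### B.1 From Graph Laws to Maps

*Proof of Lemma 1.* Let $x\ne\tilde x$ with $\alpha(x)\ge\alpha(\tilde x)$. If $d(x,\tilde x)>\alpha(x)$, points near $\tilde x$ separate the two neighborhoods. Otherwise, let $y$ be the zero of $\Delta(x,\cdot)$ on a ray from $x$. If the ray passes through $\tilde x$, then $\Delta(\tilde x,y)<0$. If it makes an angle at least $\pi/2$ with that ray, then $d(\tilde x,y)>d(x,y)$, so $\Delta(\tilde x,y)>0$. In both cases the neighborhoods differ near $y$, provided $y\in\mathcal S$.

On the whole sphere this is automatic. In a ball with center $o$, one of these rays makes an angle at most $\pi/4$ with the direction to $o$. If $d(o,x)\ge d(x,y)$, the law of cosines and $|\kappa|\bar\alpha^2\le1$ give $d(o,y)<d(o,x)$. Otherwise $d(o,y)<2\bar\alpha<R$. ∎

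*Proof of Lemma 2.* Isomorphic models are clearly equivalent. For the converse we use the uniqueness theorem for graphons [2, 14]: two graphons on Borel probability spaces generate the same graphs if and only if they agree $\pi\otimes\pi$-almost everywhere for some coupling $\pi$.

The maps $x\mapsto\mathbf 1_{\mathcal N(x)}$ and $x'\mapsto\mathbf 1_{\mathcal N'(x')}$ are continuous injections of the two compact closures into $L^1(\pi)$. They agree on the support of $\pi$, which projects onto both closures. So this support is the graph of a homeomorphism $f$. By invariance of domain, the dimensions agree and $f(\mathcal S)=\mathcal S'$. Finally, $f(\mathcal N(x))$ and $\mathcal N'(f(x))$ agree up to a null set. Both are relative closures of open sets, so they are equal. ∎

### B.2 Pairs at the Threshold

From now on $n\ge2$, and $f$ is an isomorphism of reduced models in $\mathbb M_e$ and $\mathbb M_{e'}$. At most one point is adjacent to all others. We delete it and its image, which keeps the domains connected. Then $\Delta(x,y)$ and $\Delta'(f(x),f(y))$ have the same sign. We abbreviate $\alpha'\circ f$ to $\alpha'$.

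Let $\Gamma=\{\Delta=0\}\subset\mathcal S^2$, and let $\Gamma_x$ be the set of *partners* $y$ with $(x,y)\in\Gamma$. Both projections of $\Gamma$ are open and onto. Put
$$t=\psi_\kappa(\alpha),\qquad t'=\psi_{\kappa'}(\alpha'),\qquad s(x)=x+t(x)e,\qquad s'(x)=f(x)+t'(x)e'.$$
The ball $\overline B(x,\alpha(x))$ is $\{\langle s(x),\cdot\rangle\ge0\}$, and we denote its boundary by $C_x$. We have $\langle s,s\rangle=2t-\kappa t^2>0$. The symbol $\propto$ means equality up to a positive factor.

A Lorentz map $T$, always assumed to preserve $\mathcal C$, induces the Möbius map
$$[T]:x\mapsto Tx/\langle x,\epsilon\rangle,\qquad\epsilon=T^{-1}e'.$$
This is a similarity if $\epsilon\parallel e$. Otherwise we call $T$ *twisted*. We record three elementary facts.

**(F1)** A quadratic form that vanishes on an open piece of a light cone, in dimension at least $3$, is a multiple of the Lorentz form.

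**(F2)** If $\langle\cdot,w\rangle$ is constant on caps of $C_z$ for infinitely many $z$, then $w\parallel e$. Indeed, $w\in\operatorname{span}(z,e)$ for each such $z$, and a plane contains at most two points of $\mathbb M_e$.

**(F3)** The span of the values of $s$ on an open set contains a spacelike hyperplane. Indeed, at a point of differentiability, the Gram determinant of $s$ and $\partial_vs$ is $\langle s,s\rangle(|v|^2-(\partial_v\alpha)^2)>0$. Hence at most one $T$ satisfies $s'\propto Ts$ on a given open set.

A pair $(x_0,y_0)\in\Gamma$ is *regular for $\mathcal M$ with center $x_0$* in either of two cases:

- $\alpha(x)\ge\alpha(y)$ on all nearby pairs of $\Gamma$, and then we set $r=\alpha$;
- $\alpha$ is constant near $y_0$, and then we set $r=\max(\alpha,\alpha(y_0))$.

In both cases, adjacency near the pair is given by $d(x,y)\le r(x)$. We write $\tilde s(x)=x+\psi_\kappa(r(x))e$, and we define $r',\tilde s'$ likewise. Fact (F3) also holds for $\tilde s$. If $r$ is constant on no open subset of a given open set, then $r=\alpha$ on that set.

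A pair is *regular* if it is regular for both models, possibly with different centers. Regular pairs are open and dense in $\Gamma$.

**Lemma 3.** *Near a regular pair, one of the following holds.*

- **(M)** *Both models have the same center. There is a Lorentz map $T$, called the label, such that $\tilde s'\propto T\tilde s$ near the center and $f=[T]$ near the other end.*
- **(Q)** *The map $f$ is an analytic diffeomorphism near both ends. The values of $\tilde s$, and those of $\tilde s'$, are annihilated by a non-zero quadratic form.*

*Proof.* Let $x$ be the center for $\mathcal M$. The quantity $\nu(\mathcal N(x_1)\triangle\mathcal N(x_2))$ is preserved by $f$ and is $O(d(x_1,x_2))$. Near either end of the pair it is also at least $c\,d(x_1,x_2)$. Indeed, moving that end by $v$ changes $d-r$ by $\pm u\cdot v+\mathrm{const}+O(|v|^2)$, and the direction $u$ ranges over a cap. So $f$ is bi-Lipschitz near both ends.

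In a suitable stereographic chart, geodesic balls are Euclidean balls. The passage from geodesic to Euclidean center and radius is a local diffeomorphism that preserves inclusion of balls. It therefore preserves, locally, the property that the radius is a function of the center with Lipschitz constant less than $1$. Prop. 4 gives one of the identities
$$\langle\tilde s'(x),f(y)\rangle=\lambda(x)\mu(y)\langle\tilde s(x),y\rangle,\tag{8}$$
$$\langle f(x),\tilde s'(y)\rangle=\lambda(x)\mu(y)\langle\tilde s(x),y\rangle.\tag{9}$$
Note that every open piece of $\mathbb M_e$ spans $\mathbb L$.

In (9), $\lambda\tilde s$ is thus a linear function of $f(x)$, and $\tilde s'/\mu$ is a linear function of $y$. A linear image of the light cone lies in a quadric, and the center of a ball depends analytically on its vector. This gives (Q).

In (8), $\tilde s'=\lambda T\tilde s$ for a linear isomorphism $T$ between the two spans. If the spans are all of $\mathbb L$, then $T^*f(y)=\mu(y)y$. By (F1), $T$ is a positive multiple of a Lorentz map, which gives (M).

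Otherwise both spans are spacelike hyperplanes, by (F3). Then $\psi_\kappa(r)$ is linear, so $f(x)$, the center of $T\tilde s(x)$, is analytic. Also, the projection of $f(y)$ to the second hyperplane is a positive multiple of a linear function of $y$. This determines the forward null vector $f(y)$ analytically, and (Q) holds. ∎

### B.3 The Singular Set Does Not Separate

Let $\mathcal X$ be the closed set of points near which $f$ is not an analytic diffeomorphism. A *wall* is a non-empty set $\Sigma\subseteq\mathcal X$ of the form $\partial\overline W$, with $W$ open. Closures and boundaries are taken in $\mathcal S$. A wall separates every small ball centered on it. A closed set separating a ball of dimension $n\ge2$ contains a non-degenerate continuum, so a wall contains such continua arbitrarily near each of its points.

**Lemma 4.** *If $\Sigma$ is a wall, then regular pairs are dense in $\Gamma_\Sigma=\{(z,y)\in\Gamma:z\in\Sigma\}$.*

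*Proof.* Suppose not. Irregularity for each model is a closed condition. So, after possibly exchanging the models, some non-empty open part of $\Gamma_\Sigma$ consists of pairs that are irregular for $\mathcal M$. We work in this part. The difference $\alpha(x)-\alpha(y)$ takes both signs on $\Gamma$ near each of its pairs. In particular, $\alpha(z)=\alpha(y)$ on it.

Take a small continuum in $\Sigma$ and two points $z_1\ne z_2$ on it. The spheres $C_{z_1}$ and $C_{z_2}$ differ, so $\Delta(z_1,\cdot)$ and $\Delta(z_2,\cdot)$ have opposite signs on a nearby open set $V_0$. Every $y\in V_0$ then has a partner $z$ on the continuum, and $\alpha=\alpha(z)$ on a cap of $C_z$ through $y$. By irregularity, $\alpha$ is constant on no open subset of $V_0$. So each such subset meets these caps for infinitely many $z$.

We claim that no non-zero quadratic form $Q$ annihilates $s$ on an open subset of $V_0$. Apply (F1) in the hyperplane $s(z)^\perp$ to the form $v\mapsto Q(v+t(z)\langle v,e\rangle e)$. It shows that $Q=\gamma_z\langle\cdot,\cdot\rangle$ on $\{z,e\}^\perp$. Any two of these spacelike hyperplanes of $e^\perp$ share a non-zero vector, so $\gamma_z$ is a constant $\gamma$. There are infinitely many such hyperplanes, and hence
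$$Q(v)=\gamma\langle v,v\rangle+\langle v,e\rangle\langle v,w\rangle$$
for some $w$. The equation $Q(s(y))=0$ now makes $\langle y,w\rangle$ constant on each cap with $\kappa t\ne1$. By (F2), $w=ce$. Then $\gamma(2t-\kappa t^2)+c(1-\kappa t)^2=0$ for infinitely many $t$, so $Q=0$. This proves the claim.

Choose a regular pair $(x,y)$ with $y\in V_0$ and $\alpha(y)>\alpha(x)$. By the claim it is of type (M), so $\tilde s'\propto Ts$ on an open set $V_1\subseteq V_0$. A constant radius gives vectors in a quadric. Hence $r'$ is nowhere constant, and $s'\propto Ts$ on $V_1$.

The same reasoning applies to every regular pair $(x,y)$ with $y\in V_1$ in which $y$ has the strictly larger radius in either model. For such a pair, $y$ has the weakly larger radius in both models, the label is $T$ by (F3), and $f=[T]$ near $x$.

Approach a pair $(z,y)$ of our open part, with $y\in V_1$, by regular pairs with each sign of $\alpha(x)-\alpha(y)$. The preceding paragraph gives $\alpha'(y)=\alpha'(z)$. So both $t$ and $t'$ are constant on our caps. Pairing $s'\propto Ts$ with $e'$ and comparing norms shows that $\langle y,\epsilon\rangle$ is constant on them too. By (F2), $[T]$ is a similarity. It maps centers to centers, so $f=[T]$ on $V_1$.

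Finally, consider an open subset of $\Gamma$, with $y\in V_1$, on which $x$ has the weakly larger radius in both models. There $[T]$ maps a cap of $C_x$ to the sphere about $f(x)$ and preserves its inner side. So again $f(x)=[T]x$. Altogether, $f=[T]$ on a dense subset of a neighborhood of $z$, which contradicts $z\in\mathcal X$. ∎

**Lemma 5.** *Under the hypotheses of Theorem 1, there are no walls.*

*Proof.* Suppose there is a wall. By Lemma 4, some point $z$ of it belongs to a regular pair. Since $z\in\mathcal X$, every such pair is of type (M), with center $z$ and a twisted label. If $\alpha$ is analytic, then $r=\alpha$, and $f(x)$ is the center of $Ts(x)$. This is analytic, a contradiction. So let $\mathcal M$ be a disk model.

For twisted $T$, let $W_T$ be the interior of $\{f=[T]\}$, and let $\Sigma_T=\partial\overline{W_T}$. If $W_T\ne\emptyset$, then $\Sigma_T$ is a wall, by analytic continuation and because $\mathcal X\ne\emptyset$. We have just seen that some $W_T$ is non-empty. Let $z\in\Sigma_T$ belong to a regular pair with label $T_1$. We claim that
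$$T_1\ne T,\qquad\Gamma_z\subseteq C_z\cap\overline{W_{T_1}}.\tag{10}$$

Near $z$, the point $f(x)$ is the center of $T_1\tilde s(x)$. It equals $[T_1]x$ only if $x\in\operatorname{span}(e,T_1^{-1}e')$, that is, for at most two points. Hence $T_1\neq T$. After moving $z$ slightly along $\Sigma_T$, we may also arrange that $z\notin\overline{W_{T_1}}$.

Suppose that $\psi_\kappa(r)$ equals a constant $c$ on an open subset of $W_T$ near $z$. Put $Px=x+c\langle x,e\rangle e$. On that subset, $T_1Px$ and $Tx$ are parallel modulo $e'$. Each $2\times2$ minor expressing this is a multiple of $\langle x,x\rangle$, by (F1). It also vanishes on a subspace of dimension $n\ge2$, so it is zero. Thus $T_1Px=kTx+\langle x,w\rangle e'$ on $\mathbb L$, for some $k$ and $w$. Taking norms gives
$$(1-k^2)\langle x,x\rangle+(2c-\kappa c^2)\langle x,e\rangle^2=\langle x,w\rangle\,\langle x,2k\epsilon-\kappa'w\rangle .$$
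The Lorentz form has rank at least $4$, so $k^2=1$. Then $w\parallel e$ and $\epsilon\parallel e$, although $T$ is twisted. So $r$ is nowhere constant on $W_T$ near $z$, and by symmetry neither is $r'$.

Therefore $r=\alpha$ and $s'\propto T_1s$ on $W_T$ near $z$. The same argument applies to every regular pair $(z',y)$ with $z'\in\Sigma_T$ near $z$. By (F3) all these pairs have label $T_1$, and they satisfy $d(z',y)=\alpha(z')$. Lemma 4 now gives (10).

Let $\mathcal D=\{x:\overline B(x,\alpha(x))\subset\mathcal S\}$. This set is either the whole sphere, or open and star-shaped about the center $o$. In the second case, consider the partner $y$ of $z$ on the ray through $o$. It has $\alpha(y)\le\alpha(z)=d(z,y)$, so
$$d(o,y)+\alpha(y)\le\max(d(o,z),2\bar\alpha)<R .$$
Hence $W_{T_1}$ meets $\mathcal D$. Repeating the argument from $T_1$ gives a disjoint set $W_{T_2}$ that also meets $\mathcal D$. So $\Sigma_{T_1}$ meets $\mathcal D$. After renaming the labels, we may assume that (10) holds with $z\in\mathcal D\setminus\overline{W_{T_1}}$.

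Now $\Gamma_z$ is open and closed in $C_z$, so $C_z\subseteq\overline{W_{T_1}}$. Choose $y\in W_{T_1}$ very close to $C_z$. The topological sphere $\{\Delta(y,\cdot)=0\}$ passes close to $z$ and also leaves $\overline B(z,\alpha(z))$. So it contains a path in that ball from outside $\overline{W_{T_1}}$ to $C_z$. This path meets $\Sigma_{T_1}$. By Lemma 4, some regular pair has one end in $\Sigma_{T_1}$ and the other in $W_{T_1}$. Its label is $T_1$, which contradicts (10) applied to the wall $\Sigma_{T_1}$. ∎

### B.4 Proof of Theorem 1

**The map $f$ is Möbius.** By Lemma 3, $\mathcal S\setminus\mathcal X$ is non-empty. Any component $W$ of it is dense, since otherwise $\partial\overline W$ would be a wall. Take a regular pair with small neighborhoods $U,V\subset W$ of its ends, and write $\tau=\psi_\kappa(r)$ and $\tau'=\psi_{\kappa'}(r')$. We use that $\langle x,y\rangle$ and $\langle f(x),f(y)\rangle$ vanish to second order on the diagonal.

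Identity (8) reads
$$\langle f(x),f(y)\rangle+\tau'(x)=\lambda(x)\mu(y)\big(\langle x,y\rangle+\tau(x)\big).$$
Eliminating $\mu$ between two values of $x$ gives an identity that is analytic in $y\in W$. So the formula extends to $U\times U$, where the bracket is positive, with $\mu$ analytic. Differentiating in $y$ at $y=x$ shows that $\mu$ is constant. Setting $y=x$ then gives $\tau'=\lambda\mu\tau$.

In case (9), $\lambda\tilde s$ is a linear function of $f(x)$. It therefore extends analytically to $W$, in the form $\lambda(x)x+k(x)e$. On $W\times V$ we get
$$\langle f(x),f(y)\rangle+\tau'(y)=\mu(y)\big(\lambda(x)\langle x,y\rangle+k(x)\big).$$
Differentiating in $x$ at $x=y$ shows that $k$ is constant. Setting $x=y$ then gives $\tau'=k\mu$.

In both cases, $\langle f(x),f(y)\rangle=\lambda(x)\mu(y)\langle x,y\rangle$ for all $x,y$ in one open set. By symmetry we may take $\lambda=\mu>0$. Then $f/\lambda$ preserves inner products, so it is the restriction of a Lorentz map $T$. By analyticity and density, $f(x)=Tx/\ell(x)$ on $\overline{\mathcal S}$, where $\ell=\langle\cdot,\epsilon\rangle>0$.

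If $\ell$ is constant, then $f$ is a similarity. Otherwise it remains to prove (1) for a constant multiple of $\ell$.

**The radius is locally a multiple of $\ell$.** Put $\chi=-\langle x,y\rangle$, $a=t/\ell$ and $b=t'\ell$, and write arguments as subscripts. The two models give
$$x\sim y\iff\chi\le\max(a_x\ell_x,a_y\ell_y)\iff\chi\le\max(b_x\ell_y,b_y\ell_x),\tag{11}$$
with equalities on $\Gamma$. By (F2), the equation $\chi=a_x\ell_x=b_x\ell_y$ holds on no open subset of $\Gamma$. By continuity, every pair of $\Gamma$ therefore satisfies
$$\chi=a_x\ell_x=b_y\ell_x\tag{12}$$
or its mirror image $\chi=a_y\ell_y=b_x\ell_y$. If (12) holds near a pair, then $a$ and $b$ equal one constant near the respective ends, by (L). If $\alpha$ is analytic, $a$ is then constant on $\mathcal S$, and (1) follows.

**Disk models.** Let $\mathcal K$ be the whole sphere, or a closed ball in $\mathcal S$ of radius greater than $3\bar\alpha$ whose center is not critical for $\ell$. On $\mathcal K$, the function $\ell$ has one local minimum $x_-$ and one local maximum $x_+$. On the sphere they are antipodal. In a ball they lie on opposite rays from the center, and at least one is on the boundary. So we may fix $\delta>\bar\alpha$ with $3\delta<d(x_-,x_+)$.

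The sets $A_\pm=\mathcal K\setminus B(x_\pm,\delta)$ are compact. They are connected, as is any intersection of two round balls of the conformal sphere. Two adjacent points of $\mathcal K$ lie both in $A_-$ or both in $A_+$. Let
$$k=\max\Big(\max_{A_-}a,\ \max_{A_+}b\Big).$$
By (11), $\chi\le k\max(\ell_x,\ell_y)$ for all adjacent pairs in $\mathcal K$.

Suppose $x\in A_-$ and $a_x=k$. The connected set $\mathcal K\cap\{\ell<\ell_x\}$ contains the non-neighbor $x_-$ and has $x$ in its closure. So it contains a partner $y$ of $x$. Here $\chi\ge k\ell_x>k\ell_y$, whereas the mirror image of (12) would give $\chi=\min(a_y,b_x)\ell_y\le k\ell_y$. Hence (12) holds near this pair, so $a=k$ near $x$ and $b=k$ near $y$. By connectedness, $a\equiv k$ on $A_-$.

The same argument, with partners of larger $\ell$, shows that $b\equiv k$ on $A_+$ as soon as $b=k$ at one point of $A_+$. The partners in $\mathcal K$ of a point at distance $\delta$ from $x_\mp$ lie in $A_\pm$. So each of the two conclusions implies the other, and both hold.

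By (11), it follows that $\chi=k\max(\ell_x,\ell_y)$ on $\Gamma\cap\mathcal K^2$. The set $\{y\in\mathcal K:\chi<k\max(\ell_x,\ell_y)\}$ is a union of two connected sets containing $x$, and it misses $\Gamma_x$. So it lies in $\mathcal N(x)$, and so does its closure. This proves (1), for $k\ell$, in the interior of $\mathcal K$. Such sets $\mathcal K$ exhaust $\mathcal S$, and nested ones have the same $k$.

**Uniqueness.** Suppose that $\ell_1$ and $\ell_2$ both satisfy (1). On some open set of regular pairs, either $\ell_1(x)=\ell_2(x)$ or $\ell_1(x)=\ell_2(y)$. The first alternative gives $\ell_1=\ell_2$. The second makes both functions constant, by (L), which is excluded. ∎

### B.5 Proofs of the Applications

*Proof of Prop. 2.* Take a coupling $\pi$ as in the proof of Lemma 2. In each model, the neighborhood indicators map the compact space of node types continuously into $L^1(\pi)$. The two images coincide and carry the same measure.

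The image of the ordinary nodes is connected. It is disjoint from the compact image of the hubs, because an ordinary neighborhood in $\mathcal S$ has diameter at most $2\bar\alpha$. So it is the unique component of mass greater than $1/2$. Hence $\pi$ matches ordinary nodes with ordinary nodes, and by Theorem 1 it does so through a similarity $f$.

If $\pi$ matches the hubs $(x,r)$ and $(x',r')$, then $f(\mathcal S\cap B(x,r))=\mathcal S'\cap B(x',r')$ up to a null set. The boundary of $B(x,r)$ meets the connected set $\mathcal S$, and a cap together with its inner side determines a ball. So $f$ maps $B(x,r)$ onto $B(x',r')$. ∎

*Proof of Prop. 3.* Almost surely, the empirical measure of the sample approaches $\nu$ at a polynomial rate in Wasserstein distance. So the true model and points are eventually a fit.

Identify all disks through normal coordinates. By the Arzelà–Ascoli theorem, any sequence of fits has a subsequence along which $\widehat{\mathcal M}$ converges uniformly to some $\mathcal M'\in\mathfrak M$. We may also assume that the empirical measures of the pairs $(x_i,\hat x_i)$ converge to a coupling $\pi$ of $\nu$ and $\nu'$.

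Let $(x,x')$ be any limit of pairs $(x_{i_N},\hat x_{i_N})$. The fits reproduce the graph. Hence, for $(y,y')$ in the support of $\pi$, the numbers $\Delta(x,y)$ and $\Delta'(x',y')$ cannot have strictly opposite signs. Their zero sets are null, so $\mathbf 1_{\mathcal N(x)}=\mathbf 1_{\mathcal N'(x')}$ in $L^1(\pi)$.

This applies in particular to every point of the support of $\pi$. By Lemma 1 and the proof of Lemma 2, $\pi$ is carried by an isomorphism $f$, and every limit pair satisfies $x'=f(x)$. By Theorem 1, $f$ is a similarity between balls of radius $1$, and hence an isometry. Thus $\kappa'=\kappa$, $\rho'\circ f=\rho$, and $\max_i d'(\hat x_i,f(x_i))\to0$. Every subsequence of fits has a further subsequence with these properties, which proves the three limits. ∎
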